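\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newenvironment{proof}{\par\smallskip\noindent{\sc Proof. }}{\hfill$\Box$\par\smallskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf On the entrainment of Lur'e systems with butterfly and multi-loop hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circle criterion is known to give set stability of an unforced Lur'e system with a Preisach butterfly or multi-loop operator. We show that, unlike its memoryless counterpart, it does not extend to periodic forcing. For every nonzero, stable, strictly proper plant $G$ there are a butterfly operator with arbitrarily small slopes and a periodic reference which produce subharmonics of all orders and chaos in the coin-tossing sense. The relevant quantity is the largest integral $\Lambda$ of the absolute weighting function along an interface. For continuous, compactly supported, symmetric butterfly weighting functions and stable plants whose impulse response keeps its sign, all solutions become periodic under every periodic reference if $\Lambda|G(0)|<1$, and some periodic reference causes chaos if $\Lambda|G(0)|>1$. We also construct multi-loop operators with arbitrarily small slopes, and plants of unit gain, for which the reference $\cos t$ causes chaos.
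\end{abstract}

\section{Introduction}

A hysteretic element remembers some of the past extrema of its input. The Preisach operator describes this memory by a weighted family of relays \cite{BS,May}, and its weighting function is classically taken to be nonnegative. The strain of a piezoelectric material, however, traces a butterfly loop, whose two wings have opposite orientations. Vasquez-Beltran, Jayawardhana and Peletier \cite{VJP} showed that weighting functions of both signs produce butterfly loops, as well as loops with more subloops. Building on \cite{VJP2}, they also gave a circle criterion, stated in terms of the slopes of the operator, under which an unforced Lur'e system with such an operator converges to its set of equilibria. Earlier frequency-domain criteria for hysteretic feedback can be found in \cite{BY,LR}.

Actuators are often driven periodically, and a hysteresis loop is observed in closed loop only if the response acquires the period of the reference. This property is called entrainment. For a memoryless nonlinearity it needs no further hypothesis: Yakubovich \cite{Yak} showed that the circle criterion, applied to the slopes, gives a globally attractive periodic response. Memoryless systems with coexisting or subharmonic responses \cite{FS,HDC} therefore lie outside the range of this criterion.

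For hysteretic feedback, stable forced oscillations have been studied for monotone nonlinearities \cite{KPS} and for hysteretic perturbations of a given periodic solution \cite{BP,BPR}. Periodic regimes are analyzed in \cite{VP} for a strongly convex backlash and in \cite{KR} for a scalar equation with a generalized play. Subharmonic and irregular responses have been reported for particular Preisach oscillators \cite{Lam,RZ}. To our knowledge, these works do not decide whether the circle criterion implies entrainment, and they give no exact entrainment threshold for a Preisach operator.

In this work we address both questions for stable, strictly proper plants $G\neq0$ with impulse response $g$, and for continuous weighting functions of compact support. We first show that no condition on the plant and on nonzero slope bounds $\lambda_m<0<\lambda_M$ can guarantee entrainment by all periodic references (Example~\ref{ex:plant}). We then replace the slopes by a number $\Lambda$, the interface gain. If $g$ keeps its sign, the condition $\Lambda\|g\|_1<1$ is exact, apart from the case of equality, for \emph{each} symmetric butterfly weighting function. For the same plants it is exact within a factor of two for each two-sided weighting function with a monotone boundary (Corollary~\ref{cor:exact}). These are the two sign structures considered in \cite[Propositions 3.2 and 3.3]{VJP}. In these results the reference that causes chaos depends on the system. Our last result shows that, for suitable plants of high order, a sinusoid is enough (Proposition~\ref{prop:sin}).

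The construction uses several known ideas. A decaying alternating input stores a small bias along a whole interface, which is the principle of anhysteretic magnetization. The first-order effect of this bias is a special case of the directional derivatives of \cite{BK}. We pass from a one-dimensional map to chaos by a covering argument as in \cite{ZG}. The role of $\|g\|_1$ parallels the converse small-gain theorem of \cite{DO}, where the perturbation can be chosen freely. In Corollary~\ref{cor:exact} the operator is fixed and only the reference is chosen.

Section~\ref{sec:pre} collects the definitions, and Section~\ref{sec:ent} gives sufficient conditions for entrainment. Section~\ref{sec:but} contains the converse results for butterfly operators, Section~\ref{sec:sin} treats the sinusoidal reference, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

{\bf Notation.} We write $\R_+=[0,\infty)$. The supremum norm of a function is $\|\cdot\|$, its $L^1$ norm is $\|\cdot\|_1$, and $\|G\|_\infty$ is the $H^\infty$ norm of a transfer function.

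\subsection{The Preisach operator}

Throughout the paper, a \emph{weighting function} is a continuous function $\mu$ of compact support on $\{(\alpha,\beta)\ |\ \alpha\ge\beta\}$. We describe the relay with thresholds $\alpha=v+r$ and $\beta=v-r$ by its center $v$ and half-width $r$, and we put
\[
w(r,v):=4\mu(v+r,v-r).
\]
We fix $R$ such that $w(r,v)=0$ for $r+|v|\ge R$.

In these coordinates an \emph{interface} is a $1$-Lipschitz function $p:\R_+\to\R$. The relays with $v<p(r)$ are in state $+1$, and those with $v>p(r)$ are in state $-1$. An input $u$ and an initial interface with $p_0(0)=u(0)$ determine interfaces $p_t$ by the rule
\[
p_t(r)=\max\big\{u(t)-r,\ \min\{u(t)+r,\ p_s(r)\}\big\}
\]
whenever $u$ is monotone on $[s,t]$. The rule extends to continuous inputs by uniform approximation. The output of the Preisach operator is $Y(p_t)-\iint\mu$, where
\[
Y(p):=\int_0^\infty\!\!\int_{-\infty}^{p(r)}w(r,v)\dd v\dd r .
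\]

A \emph{staircase} is an interface of the form
\begin{equation}\label{eq:stair}
p(r)=e_i+(-1)^ir\quad\text{for } r_{i+1}\le r<r_i,
\end{equation}
where $\infty=r_1>r_2>\dots>r_{N+1}=0$. Continuity forces $e_2<e_4<\dots<e_3<e_1$ and $|e_i-e_{i-1}|=2r_i$. Every interface is a uniform limit of staircases on $[0,R]$.

We use the following standard facts \cite[Chapter 2]{BS}.
\begin{itemize}
\item[(P1)] We have $|p_t(r)-u(t)|\le r$. The value $p_t(r)$ does not change while $u$ stays within distance $r$ of it.
\item[(P2)] If $p_t$ and $\bar p_t$ are driven by $u$ and $\bar u$, then for $t\ge s$
\[
\|p_t-\bar p_t\|\le\max\big\{\|p_s-\bar p_s\|,\ \max_{[s,t]}|u-\bar u|\big\}.
\]
\item[(P3)] If $u$ is $T$-periodic on $[s,\infty)$, then $p_t$ is $T$-periodic on $[s+T,\infty)$.
\item[(P4)] If $u(s)\le-R$, then all relays of nonzero weight are in state $-1$. Hence $Y(p_s)=0$, and the later output does not depend on the history before $s$.
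\item[(P5)] An input that passes through $e_1,\dots,e_N$, monotonically in between, leaves the interface equal to \eqref{eq:stair} on $[0,r_2]$. This holds on $[0,R]$ as well if the input first rose to $e_1$ from below $e_1-2R$.
\end{itemize}

\subsection{Slopes and interface gain}

The slope bounds $\lambda_m\le0\le\lambda_M$ of \cite{VJP,VJP2} are the infimum and the supremum of
\begin{equation}\label{eq:slopes}
\int_0^\rho w(r,v\pm r)\dd r
\end{equation}
over $\rho\ge0$, $v\in\R$ and both signs. For an absolutely continuous input, the output satisfies $\dot y=\psi\dot u$ almost everywhere, with $\lambda_m\le\psi\le\lambda_M$ \cite{VJP2}. We put $\lambda:=\max\{\lambda_M,-\lambda_m\}$.

The integrals \eqref{eq:slopes} are taken along straight lines. We will need the same integrals along arbitrary interfaces.

\begin{definition}
The \emph{interface gain} of $\mu$ is
\[
\Lambda:=\sup_p\int_0^\infty|w(r,p(r))|\dd r,
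\]
where $p$ ranges over all interfaces. We also write $S(p):=\int_0^\infty w(r,p(r))\dd r$, $\Lambda_m:=\inf_pS(p)$ and $\Lambda_M:=\sup_pS(p)$. \hfill$\triangle$
\end{definition}

Clearly $\lambda\le\Lambda<\infty$. A monotonically decreasing curve issuing from the diagonal of the Preisach plane is itself an interface, so the sign structures of \cite[Section III]{VJP} take the following form.

\begin{definition}
A weighting function is \emph{two-sided with a monotone boundary} if it takes both signs and there is an interface $p_B$ such that $(v-p_B(r))\,w(r,v)$ does not change sign. It is a \emph{symmetric butterfly} weighting function if, in addition, $p_B$ is a constant $v_0$ and $w(r,v_0+v)=-w(r,v_0-v)$. \hfill$\triangle$
\end{definition}

\subsection{The forced Lur'e system}

We consider the system
\begin{equation}\label{eq:lure}
\dot x=Ax-By,\qquad u=Cx+\xi,\qquad y=Y(p_t),
\end{equation}
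where $x(t)\in\R^n$, the interface $p_t$ is driven by $u$, and the reference $\xi$ is Lipschitz and $T$-periodic. We always assume that $A$ is Hurwitz and that $G(s)=C(sI-A)^{-1}B$ is not identically zero. The constant $\iint\mu$ has been removed from the output by translating $x$ and $\xi$. By (P2) and Picard iteration, solutions exist globally, are unique, and depend continuously on $(x(0),p_0)$.

Let $g(t):=Ce^{At}B$ and
\[
\sigma:=\max_{t\ge0}\Big|\int_t^\infty g(s)\dd s\Big|.
\]
Then $0<\sigma\le\|g\|_1$. If $g$ keeps its sign, then $\sigma=\|g\|_1=\|G\|_\infty=|G(0)|$.

For $\xi=0$ and a minimal realization, \cite[Corollary 5.1]{VJP} gives convergence to the set of equilibria when $\lambda_m<0<\lambda_M$ and $(1+\lambda_MG)/(1+\lambda_mG)$ is strictly positive real. This frequency condition holds whenever
\begin{equation}\label{eq:circle}
\lambda\|G\|_\infty<1 .
\end{equation}

\begin{definition}
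A solution of \eqref{eq:lure} is \emph{entrained} if $x(t)-\bar x(t)\to0$ as $t\to\infty$ for some $T$-periodic $\bar x$. \hfill$\triangle$
\end{definition}

The limit $\bar x$ is allowed to depend on the initial condition, since some relays may never switch. For the opposite behavior we use the coin-tossing notion of chaos \cite{KS}, together with periodic orbits.

\begin{definition}\label{def:chaos}
System \eqref{eq:lure} is \emph{chaotic} if there are disjoint compact sets $X_{+1},X_{-1}\subset\R^n$ with the following property. For every sequence $\omega_k\in\{+1,-1\}$ some solution satisfies $x(kT)\in X_{\omega_k}$ for all $k\ge0$, and $x$ can be chosen $mT$-periodic if $\omega$ has period $m$. \hfill$\triangle$
\end{definition}

A chaotic system has subharmonics of every order and uncountably many solutions that are not entrained. It suffices to verify the definition for periodic sequences. The other sequences then follow from the Arzel\`a--Ascoli theorem, applied to the initial conditions, and from continuous dependence.

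\section{Sufficient Conditions for Entrainment}\label{sec:ent}

The slopes bound the effect of a change in the present input. Two periods of a forced solution differ also in the stored extrema, and the next lemma bounds the effect of this difference. Its first part refines the classical estimate with constant $\int\sup_v|w(r,v)|\dd r$ \cite{BS}.

\begin{lemma}\label{lem:lip}
All interfaces $p,q$ satisfy
\begin{equation}\label{eq:lip}
|Y(q)-Y(p)|\le\Lambda\|q-p\| .
\end{equation}
If $p$ consists on $[0,R]$ of at most $N$ segments of slope $\pm1$, then $\Lambda$ can be replaced by $4N\lambda$.
\end{lemma}

\begin{proof}
Each $p^s=p+s(q-p)$ with $0\le s\le1$ is an interface, and
\[
Y(q)-Y(p)=\int_0^1\!\!\int_0^\infty w(r,p^s(r))\,(q-p)(r)\dd r\dd s .
\]
This gives \eqref{eq:lip}. The same difference is the integral over $0\le s\le\|q-p\|$ of
\[
\int_{\{q-p>s\}}\!\!w(r,p(r)+s)\dd r-\int_{\{q-p<-s\}}\!\!w(r,p(r)-s)\dd r .
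\]
On each segment of $p$ the function $q-p$ is monotone. The last expression is therefore a signed sum of at most $2N$ integrals of $w$ along segments of slope $\pm1$. Each of them is a difference of two numbers \eqref{eq:slopes}, so its modulus is at most $2\lambda$.
\end{proof}

Since the memory of the operator does not fade, we apply the small-gain argument to the distance from the periodic functions.

\begin{proposition}\label{prop:ent}
If $\Lambda\|g\|_1<1$, then every solution of \eqref{eq:lure} is entrained, for every periodic reference. Moreover, whatever the value of $\Lambda$, a solution is entrained if $4N\lambda\|g\|_1<1$ and, from some time on, its interface consists on $[0,R]$ of at most $N$ segments of slope $\pm1$.
\end{proposition}

\begin{proof}
For a bounded function $f$ let
\[
d(f):=\inf_{\bar f}\ \limsup_{t\to\infty}|f(t)-\bar f(t)|,
\]
where $\bar f$ ranges over the continuous $T$-periodic functions. The output $y$ is bounded, and hence so is $u$. Comparing $u$ with $\xi(t)-\int_0^\infty g(s)\bar y(t-s)\dd s$ for periodic $\bar y$ gives $d(u)\le\|g\|_1d(y)$.

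Let $D>d(u)$. There are a $T$-periodic $\bar u$ and a time $s$ with $|u-\bar u|\le D$ on $[s,\infty)$. Let $\bar u$ drive an interface from $\bar p_s=p_s+\bar u(s)-u(s)$. By (P2) we have $\|p_t-\bar p_t\|\le D$ for $t\ge s$, and by (P3) the function $Y(\bar p_t)$ is eventually $T$-periodic. Lemma~\ref{lem:lip} now gives $d(y)\le\Lambda d(u)$, or $d(y)\le4N\lambda d(u)$ in the second case.

In both cases $d(y)=0$. A minimizing sequence of periodic functions is then a Cauchy sequence in the supremum norm, so $y-\bar y\to0$ for some $T$-periodic $\bar y$. The claim follows because $A$ is Hurwitz.
\end{proof}

\section{Chaos with a Preisach Butterfly Operator}\label{sec:but}

We now show that a suitable reference makes the Preisach operator act on small deviations as a sample-and-hold device with gain $S(p)$. This gain can be much larger than the slopes.

A \emph{simple stage} consists of a staircase $p$, an offset $c\in\R$ and times $0\le t_1<t_3$. Its \emph{ideal map} is the map $\tilde x(0)\mapsto\tilde x(t_3)$ given by
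\begin{equation}\label{eq:ideal}
\dot{\tilde x}=A\tilde x-B\tilde y,\qquad
\tilde y(t)=\begin{cases}0,&t<t_1,\\ S(p)s_1,&t\ge t_1,\end{cases}
\end{equation}
where $s_1=C\tilde x(t_1)+c$.

A \emph{double stage} has, in addition, a time $t_2\in(t_1,t_3)$ and an index $j\le N$. In its ideal map, $\tilde y$ is increased from time $t_2$ on by $\Delta(s_2-s_1)$, where $s_2=C\tilde x(t_2)+c$ and
\begin{align}
\Delta(s)&:=\frac{\psi_j}{2}\big(s-(-1)^j|s|\big)+\sum_{i>j}\psi_i\,s,\label{eq:Delta}\\
\psi_i&:=\int_{r_{i+1}}^{r_i}w(r,p(r))\dd r .\nonumber
\end{align}
Note that $S(p)=\sum_i\psi_i$ and that all ideal maps are globally Lipschitz.

\begin{lemma}\label{lem:stage}
Let $\Phi$ be the composition of the ideal maps of finitely many stages of total duration $T$. Let $Q\subset\R^n$ be compact and let $\eta>0$. Then there are a $T$-periodic reference, a point $x^*$, a number $h>0$ and a continuous map $\Pi:Q\to\R^n$ with $|\Pi-\Phi|\le\eta$ on $Q$, such that
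\[
x(0)=x^*+h\tilde x_0\quad\Longrightarrow\quad x(T)=x^*+h\Pi(\tilde x_0)
\]
for every $\tilde x_0\in Q$ and every initial interface.
\end{lemma}

\begin{proof}
Fix $H>2R+1+\max|e_i|$, where the maximum is taken over all stages, and let $\eps>0$ be small. For each stage we define a continuous, piecewise linear input $\bar u$ with nonzero slopes on $[0,t_3]$.
\begin{enumerate}
\item On $[0,t_1+\eps]$ it rises from $-2H$ to $-H$.
\item On $[t_1+\eps,t_1+2\eps]$ it passes through $e_1,\dots,e_N$.
\item In a double stage, it passes through $e_j,\dots,e_N$ again on $[t_2,t_2+\eps]$.
\item On $[t_3-\eps,t_3]$ it falls to $-2H$.
\item On each remaining interval, which we call a \emph{hold}, it turns back from $e_N$ and moves by $\eps$.
\end{enumerate}
Let $\chi$ equal $c$ on $[\eps,t_3-\eps]$, vanish at $0$ and $t_3$, and be linear in between. Concatenate the stages, and extend $\bar u$ and $\chi$ periodically. By (P4), the output $\bar y=Y(\bar p_t)$ produced by $\bar u$ is $T$-periodic. Let $\bar x$ be the $T$-periodic solution of $\dot{\bar x}=A\bar x-B\bar y$, and set
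\[
\xi:=\bar u-C\bar x+h\chi,\qquad x^*:=\bar x(0).
\]
With $x=\bar x+h\tilde x$ and $y=\bar y+h\tilde y$, system \eqref{eq:lure} becomes
\[
\dot{\tilde x}=A\tilde x-B\tilde y,\qquad u=\bar u+h(C\tilde x+\chi).
\]

For $\tilde x_0\in Q$ and small $h$ we have $u(0)<-R$. By (P4), $\Pi(\tilde x_0):=\tilde x(T)$ does not depend on the initial interface, and we may take $p_0=\bar p_0+u(0)-\bar u(0)$. Then $\Pi$ is continuous, and (P2) and \eqref{eq:lip} give
\[
|\tilde y(t)|\le\Lambda\max_{[0,t]}|C\tilde x+\chi| .
\]
By Gronwall's inequality, $\tilde x$, $\dot{\tilde x}$, $\tilde y$ and $\|p_t-\bar p_t\|/h$ are bounded on $[0,T]$, uniformly in $\eps$, $h$ and $\tilde x_0$. All $O(\cdot)$ terms below are uniform in the same sense.

For fixed $\eps$ and small $h$, the inputs $u$ and $\bar u$ have the same intervals of monotonicity. Consider one stage, with $s_1$ and $s_2$ computed from the actual $\tilde x$. The turning values of $u$ are $e_i+h(s_1+O(\eps))$ in the first pass and $e_i+h(s_2+O(\eps))$ in the second.

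Fix $r\in(\eps,R)$ with $r_{i+1}<r<r_i$, and let $h$ be small. The sweep towards $e_i$ is longer than $2r$, so it sets $p_t(r)$ to the turning value plus $(-1)^ir$. The later sweeps of the pass and the following hold do not move $p_t(r)$, by (P1). During the first hold we therefore have $\bar p_t(r)=p(r)$ and
\[
p_t(r)=p(r)+h(s_1+O(\eps)).
\]
The second pass leaves this value unchanged if $i<j$, and it replaces $s_1$ by $s_2$ if $i>j$. If $i=j$, it moves $p_t(r)$ only when the new turning value lies beyond the old one. In that case the new value is stored, so $s_1$ is replaced by $\max\{s_1,s_2\}$ for odd $j$ and by $\min\{s_1,s_2\}$ for even $j$.

We insert these formulas into
\[
\tilde y(t)=\frac1h\int_0^R\!\!\int_{\bar p_t(r)}^{p_t(r)}w(r,v)\dd v\dd r .
\]
The range $r\le\eps$ contributes $O(\eps)$. By the uniform continuity of $w$ and dominated convergence, $\tilde y$ differs on every hold from the value prescribed by \eqref{eq:ideal}--\eqref{eq:Delta} by $O(\eps)+o(1)$ as $h\to0$, uniformly in $t$ and $\tilde x_0$. In step 1 we have $\tilde y=0$, and steps 2--4 last a time $O(\eps)$. Variation of constants, applied successively between the sampling times, gives $|\Pi-\Phi|\le O(\eps)+o(1)$ on $Q$. It remains to choose first $\eps$ and then $h$.
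\end{proof}

Put $b:=A^{-1}B$ and
\[
\kappa(t):=Ce^{At}b=-\int_t^\infty g(s)\dd s .
\]
The function $\kappa$ is analytic, is not identically zero, and tends to zero. Let $\tau$ be the \emph{largest} time at which $|\kappa|=\sigma$, and let $\ell(x):=Ce^{A\tau}x$. Then $|\ell(b)|=\sigma$. The next lemma shows that a double stage can fold the line spanned by $b$.

\begin{lemma}\label{lem:fold}
Assume that
\begin{equation}\label{eq:sign}
\Lambda_m<0<\Lambda_M,\qquad\text{or}\qquad\Lambda_M>0\ \text{and}\ g\ge0 .
\end{equation}
Then there are a double stage and a number $a_*\ne0$ such that the ideal map $F$ of the stage satisfies $\ell(F(sb))=a_*|s|$ for all $s\in\R$.
\end{lemma}

\begin{proof}
Take $c=0$, and choose $t_1$ with $\kappa(t_1)\kappa(t_1+\tau)\ne0$. Choose a staircase $p$ such that $\gamma:=S(p)\kappa(t_1)$ satisfies
\begin{equation}\label{eq:opp}
\gamma\,\kappa(\tau)\,\kappa(t_1+\tau)<0 .
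\end{equation}
This is possible in the first case of \eqref{eq:sign}, because $S$ takes both signs on staircases. In the second case $\kappa<0$ everywhere, and any staircase with $S(p)>0$ will do. Since $S(p)\ne0$, we can choose $j$ with $\psi_j\ne0$.

A unit jump of $\tilde y$ at time $t_i$ adds $b-e^{A(t-t_i)}b$ to $\tilde x(t)$. For $t\ge t_1$ define
\begin{align*}
z(t)&:=\kappa(t)+\gamma\big(\kappa(0)-\kappa(t-t_1)\big),\\
a(t)&:=\kappa(t+\tau)+\gamma\big(\kappa(\tau)-\kappa(\tau+t-t_1)\big).
\end{align*}
If $\tilde x(0)=sb$, then $s_1=z(t_1)s$, $s_2=z(t_2)s$ and
\begin{multline*}
\ell(F(sb))=a(t_3)s\\
+\big(\kappa(\tau)-\kappa(\tau+t_3-t_2)\big)\,\Delta\big((z(t_2)-z(t_1))s\big).
\end{multline*}
By \eqref{eq:Delta}, this has the form $a_1(t_3)s+a_2(t_3)|s|$.

By \eqref{eq:opp}, $a(t_1)$ and $\lim_{t\to\infty}a(t)$ have opposite signs. Fix $t_1<t'<t''$ with $a(t')a(t'')<0$. Since $a(t)-z(t+\tau)$ is constant, the analytic function $z$ is not constant. Hence $z(t_2)-z(t_1)$ is nonzero and arbitrarily small for $t_2\in(t_1,t')$ close to $t_1$. For such $t_2$ we have $a_1(t')a_1(t'')<0$, so $a_1(t_3)=0$ for some $t_3\in(t',t'')$. Finally,
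\[
|a_2(t_3)|=\tfrac12|\psi_j|\,|z(t_2)-z(t_1)|\,|\kappa(\tau)-\kappa(\tau+t_3-t_2)|,
\]
which is nonzero by the choice of $\tau$.
\end{proof}

One fold followed by enough amplification produces chaos.

\begin{proposition}\label{prop:chaos}
Assume \eqref{eq:sign} and
\[
\sigma\max\{\Lambda_M,-\Lambda_m\}>1 .
\]
Then \eqref{eq:lure} is chaotic for some periodic reference.
\end{proposition}

\begin{proof}
Choose a staircase $p$ such that $S_*:=S(p)$ satisfies $\sigma|S_*|>1$. We call a simple stage with this staircase and $t_1=\tau$ an amplifier. As $t_3\to\infty$, its ideal map converges locally uniformly to
\[
x\mapsto S_*(\ell(x)+c)\,b .
\]
We concatenate one amplifier with offset $c$, the stage of Lemma~\ref{lem:fold}, and $M\ge1$ amplifiers with offset zero. Put
\[
K:=a_*|S_*|\,\big(S_*\ell(b)\big)^M .
\]
Choose $M$ so that $|K|\ge8$, and let $c=-K/2$. We use the coordinates
\[
\zeta=\ell(x)+c,\qquad x'=x-\frac{\ell(x)}{\ell(b)}\,b\in\ker\ell\cong\R^{n-1},
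\]
with the maximum norm. In the limit of long amplifiers, the composed ideal map is
\begin{equation}\label{eq:tent}
(\zeta,x')\mapsto\big(K(|\zeta|-\tfrac12),\ 0\big).
\end{equation}
Let $Q_{\pm1}:=\{\frac14\le\pm\zeta\le\frac34,\ |x'|\le1\}$. We take the amplifiers long but finite and apply Lemma~\ref{lem:stage}. This gives a reference whose map $\Pi=(\Pi_\zeta,\Pi')$ is within $\frac12$ of \eqref{eq:tent} on $Q_{+1}\cup Q_{-1}$.

Let $\omega$ have period $m$. On the box $Q_{\omega_0}\times\dots\times Q_{\omega_{m-1}}$ consider the equations
\[
\Pi_\zeta(x_k)-\zeta_{k+1}=0,\qquad x_k'-\Pi'(x_{k-1})=0,
\]
with indices modulo $m$. The first component of \eqref{eq:tent} equals $-K/4$ for $|\zeta|=\frac14$ and $K/4$ for $|\zeta|=\frac34$. Since $|K|/4>\frac12+\frac34$, the first expression has opposite signs on the two faces that bound $\zeta_k$. Each component of the second expression has opposite signs on the two faces that bound the corresponding component of $x_k'$. By the Poincar\'e--Miranda theorem the equations have a solution, which is an $m$-periodic orbit of $\Pi$ with itinerary $\omega$. Definition~\ref{def:chaos} thus holds with $X_{\pm1}=x^*+hQ_{\pm1}$.
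\end{proof}

Propositions~\ref{prop:ent} and \ref{prop:chaos} involve the integrals of $|w|$ and of $w$, respectively. A monotone boundary allows us to compare the two.

\begin{corollary}\label{cor:exact}
Assume that $g$ keeps its sign. If $\Lambda|G(0)|<1$, then all solutions are entrained, for every periodic reference. Conversely, \eqref{eq:lure} is chaotic for some periodic reference in each of the following cases:
\begin{itemize}
\item[(a)] $\mu$ is a symmetric butterfly weighting function and $\Lambda|G(0)|>1$;
\item[(b)] $\mu$ is two-sided with a monotone boundary and $\Lambda|G(0)|>2$;
\item[(c)] $\mu\ge0$, $g\ge0$ and $\Lambda G(0)>1$.
\end{itemize}
Statements (a) and (b) hold for arbitrary $g$ if $|G(0)|$ is replaced by $\sigma$.
\end{corollary}

\begin{proof}
The first claim is Proposition~\ref{prop:ent}. For the others we verify the assumptions of Proposition~\ref{prop:chaos}. In case (c) we have $\Lambda_M=\Lambda$.

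In cases (a) and (b), suppose that $w\ge0$ above $p_B$; the other orientation is treated in the same way. By continuity, $w$ vanishes on the graph of $p_B$. For any interface $p$, the functions $p^+=\max\{p,p_B\}$ and $p^-=\min\{p,p_B\}$ are interfaces. The numbers $S(p^+)$ and $-S(p^-)$ are the integrals of the positive and negative parts of $w(r,p(r))$. Hence $\Lambda\le\Lambda_M-\Lambda_m$. Constant interfaces through points where $w>0$ and $w<0$ give $\Lambda_m<0<\Lambda_M$, which proves (b). In case (a),
\[
S\big(v_0\pm|p-v_0|\big)=\pm\int_0^\infty|w(r,p(r))|\dd r,
\]
so that $\Lambda_M=-\Lambda_m=\Lambda$.
\end{proof}

We close the section with two examples in which the product in \eqref{eq:circle} is arbitrarily small. The plant is prescribed in the first and the operator in the second.

\begin{example}\label{ex:plant}
Let the plant be arbitrary and let $\delta>0$. Define
\[
w(r,v)=\frac\pi\sigma\,\sin(\pi r)\,\sin\frac{\pi v}{\delta}\qquad\text{for } r\le1,\ |v|\le\delta,
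\]
and $w=0$ elsewhere. This is a symmetric butterfly weighting function, supported in a thin strip around its boundary. The interface $p\equiv\delta/2$ runs along the strip, whereas a line of slope $\pm1$ crosses it. Consequently,
\[
\Lambda=2/\sigma,\qquad\lambda\le2\delta/\sigma .
\]
By Corollary~\ref{cor:exact}, for every $\delta$ some periodic reference makes the system chaotic, although $\lambda\to0$ as $\delta\to0$. Thus there is no plant for which bounds $\lambda_m<0<\lambda_M$ on the slopes guarantee entrainment by all periodic references.

The example also shows that the second part of Proposition~\ref{prop:ent} has the right order in $\lambda$. A staircase that oscillates between $\delta/4$ and $3\delta/4$ for $r\le1$ has $\sigma S(p)\ge\sqrt2$ and needs only $2/\delta+O(1)$ segments. The same holds with the opposite sign between $-3\delta/4$ and $-\delta/4$, so these two staircases suffice for all stages. The holds and the second pass add a bounded number of segments to the interface. After one period, the chaotic solutions therefore have at most $4/(\lambda\sigma)+O(1)$ segments on $[0,R]$. By Proposition~\ref{prop:ent}, a solution that eventually has fewer than $1/(4\lambda\|g\|_1)$ segments is entrained.
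\end{example}

\begin{example}\label{ex:operator}
Let $\mu$ be any two-sided weighting function with a monotone boundary. The Fej\'er polynomial
\[
F_N(z)=\sum_{i=1}^N\frac{z^{N+1+i}-z^{N+1-i}}{i}
\]
is bounded by $4$ on the unit disk, because $|\sum_{i\le N}\sin(i\theta)/i|<2$ \cite{Zyg}. For $\gamma>0$ and an integer $M\ge1$, the plant
\[
G(s)=\gamma F_N\big((1+s/M)^{-M}\big)
\]
is stable and strictly proper, with $\|G\|_\infty\le4\gamma$. The impulse response of $(1+s/M)^{-Mi}$ is a probability density with mean $i$ and variance $i/M$. Hence $\int_{N+1}^\infty g\to\gamma\sum_{i\le N}1/i$ as $M\to\infty$. For any $\gamma$ we can thus choose $N$ and $M$ with $\sigma\Lambda>2$, and some periodic reference then causes chaos. In particular, $\|g\|_1$ cannot be replaced in Proposition~\ref{prop:ent} by any constant multiple of $\|G\|_\infty$.
\end{example}

\section{Chaos with a Preisach Multi-loop Operator and a Sinusoidal Reference}\label{sec:sin}

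The references of the previous section have many extrema in each period, while the hysteresis loops of \cite{VJP} are defined by inputs with one maximum and one minimum. We now show that the circle criterion does not imply entrainment even for such references. The operator itself generates the decaying oscillation, through a ripple on its ascending branch, and the plant delays this ripple until the sinusoid reaches its peak.

\begin{proposition}\label{prop:sin}
For every $\lambda_0>0$ there are a plant with $g\ge0$ and $\|g\|_1=\|G\|_\infty=1$, and a Preisach multi-loop operator with $\iint\mu=0$ and
\[
-\lambda_0\le\lambda_m<0<\lambda_M\le\lambda_0,
\]
such that \eqref{eq:lure} is chaotic for $\xi(t)=\cos t$.
\end{proposition}

\begin{proof}
We may assume $\lambda_0\le\frac13$. Since $\mu$ can be replaced by $-\mu$, we work with $\dot x=Ax+By$. Fix a $C^1$ function $f_0$ supported in $[-1,1]$, with $|f_0|\le3$ and
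\[
f_0(s)=8\big(|s|-\tfrac12\big)\quad\text{for }\tfrac14\le|s|\le\tfrac34 .
\]
Let $c_0:=\|f_0'\|\ge8$. We first choose $\theta>0$ small, and then $\rho>0$ small compared with $\theta^2$. Put
\[
\delta:=\frac{\lambda_0\rho}{16c_0},\qquad\eta:=\frac{\delta}{3c_0},\qquad f(v):=\delta f_0(v/\delta).
\]

\emph{Step 1: the nominal input.} Let $e_i=1-(-1)^i\,3\rho\,\frac{N-i}{N-1}$ for $1\le i\le N$, where $N$ is the least integer with $3\rho/(N-1)\le\eta$. This $N$ does not depend on $\theta$ or $\rho$. The corresponding staircase has $r_2>2\rho$ and stays within $\eta$ of $1$ on $[0,2\rho]$. Because $\rho$ is small compared with $\theta^2$, there is a $2\pi$-periodic $C^1$ function $\bar u$ such that
\begin{itemize}
\item $\bar u(t)=\cos t$ for $3\theta\le|t|\le\pi$;
\item $\bar u\le1-4\rho$ for $2\theta\le|t|\le\pi$;
\item $\bar u$ passes through $e_1,\dots,e_N$ on $[-2\theta,-\theta]$, monotonically in between, and equals $e_N=1$ on $[-\theta,\theta]$;
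\item $|\dot{\bar u}|\le6\theta$ for $|t|\le3\theta$.
\end{itemize}
Define
\begin{align*}
y_*(t)&:=2\big(\bar u(t+\tfrac\pi2)-\cos(t+\tfrac\pi2)\big),\\
u_*(t)&:=\cos t+\tfrac12y_*(t+\theta).
\end{align*}
Modulo $2\pi$, the function $y_*$ is supported within $3\theta$ of $-\frac\pi2$. It satisfies $\dot y_*=O(\theta)$ and $y_*=O(\theta^2)$. On $J:=[-\frac\pi2-\frac12,-\frac\pi2+\frac12]$ we have $\dot u_*\ge\frac12$. The relation $\varphi(u_*(t))=y_*(t)$ for $t\in J$ therefore defines a $C^1$ function $\varphi$ supported in $[-\frac14,\frac14]$, with $\varphi'=O(\theta)$ and $\varphi=O(\theta^2)$.

\emph{Step 2: the weighting function.} Let $a\ge0$ and $\nu\ge0$ be the triangular functions of integral one supported on $[\rho,2\rho]$ and $[-\frac34,-\frac12]$, respectively. We set $\mu=\mu_1+\mu_2$, where
\[
w_1(r,v)=2a(r)f'(v-1),\qquad\mu_2(\alpha,\beta)=\tfrac12\varphi'(\alpha)\nu(\beta).
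\]
Both parts have integral zero. The slopes of $\mu_1$ are bounded by $8c_0\delta/\rho=\lambda_0/2$, and those of $\mu_2$ are $O(\theta)$. Hence $\lambda\le\lambda_0$. Every value of $\varphi'$ is a slope of $\mu$, so $\lambda_m<0<\lambda_M$. The output of $\mu_1$ is
\begin{equation}\label{eq:y1}
y_1(t)=2\int_\rho^{2\rho}a(r)f(p_t(r)-1)\dd r .
\end{equation}

Suppose that $|u(t)-\cos t|\le\frac18$ for all $t$. All relays of nonzero weight are then in state $-1$ at odd multiples of $\pi$. The relays of $\mu_2$ can only switch up on $[-\pi,0]$, are all up at $t=0$, and can only switch down on $[0,\pi]$. Since $\int\varphi'=0$, their output is
\begin{equation}\label{eq:y2}
y_2(t)=\begin{cases}\varphi\big(\max_{[-\pi,t]}u\big),&t\in J,\\0,&t\in[-\pi,\pi]\setminus J,\end{cases}
\end{equation}
and likewise in every period.

In the same way, the hysteresis loop with input range $[-1,\frac12]$ has ascending branch $\varphi$ and descending branch $0$. The function $\varphi$ has an isolated zero at $u_*(-\frac\pi2)$, so the operator is a multi-loop operator in the sense of \cite[Definition 4.2]{VJP}.

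\emph{Step 3: the plant.} With $\tau_1=\frac\pi2$ and $\tau_2=2\pi-\theta$, let
\[
G(s)=\tfrac12(1+\tau_1s/M)^{-M}+\tfrac12(1+\tau_2s/M)^{-M},
\]
where the integer $M$ satisfies $2\pi/\sqrt M\le\eta$. Then $g$ is the average of two probability densities with means $\tau_i$ and variances $\tau_i^2/M$. Every $1$-Lipschitz function $y$ on $\R$ thus satisfies
\begin{equation}\label{eq:delay}
\big|(g*y)(t)-\tfrac12y(t-\tau_1)-\tfrac12y(t-\tau_2)\big|\le\eta .
\end{equation}

\emph{Step 4: an invariant set.} Let $\omega$ have period $m$, and let $W:=(-2\theta,2\theta)+2\pi\mathbb Z$. Let $\mathcal K$ be the set of $2\pi m$-periodic, $1$-Lipschitz functions $y$ such that
\begin{itemize}
\item $|y-y_*|\le\eta$ outside $W$, and $|y|\le6\delta$ on $W$;
\item $y$ is constant on each interval $[2\pi k-\theta,2\pi k+\theta]$.
\end{itemize}
This set is convex and compact, and it contains $y_*$. Let $\mathcal Z$ be the box of $m$-periodic sequences with $\delta/4\le\omega_k\zeta_k\le3\delta/4$. Let $\chi$ equal $1$ on $[-2\theta,2\theta]$, vanish outside $[-3\theta,3\theta]$, and be linear in between. For $(y,\zeta)\in\mathcal K\times\mathcal Z$ define
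\begin{multline}\label{eq:aux}
u(t):=\cos t+(g*y)(t)\\
+\sum_k\big(\zeta_k-\tfrac12y(2\pi k-2\pi)\big)\chi(t-2\pi k).
\end{multline}
The coefficients in the sum have modulus at most $4\delta$. Hence $u$ is $3$-Lipschitz and $|u-\cos|\le\frac18$. Its output $\hat y=y_1+y_2$ is well defined and $2\pi m$-periodic, and it is $1$-Lipschitz because $3\lambda\le1$. It depends continuously on $(y,\zeta)$ by (P2) and \eqref{eq:lip}.

We have $\cos t+\frac12y_*(t-\tau_1)=\bar u(t)$. Using \eqref{eq:delay} and the definition of $\mathcal K$, we obtain for every $k$
\begin{align}
|u-u_*|&\le2\eta&&\text{on }2\pi k+J,\label{eq:e1}\\
|u-\bar u|&\le11\delta&&\text{on }2\pi k+[-1,1],\label{eq:e2}\\
|u-\bar u-\zeta_k|&\le2\eta&&\text{on }2\pi k+[-2\theta,0].\label{eq:e3}
\end{align}
Indeed, in \eqref{eq:e1} both delayed times lie outside $W$. In \eqref{eq:e2} we use $\|y-y_*\|\le6\delta$. In \eqref{eq:e3} the time $t-\tau_1$ lies outside $W$, and $y(t-\tau_2)=y(2\pi k-2\pi)$.

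Since $u_*$ increases on $J$ and $\|\varphi'\|\le\frac12$, formulas \eqref{eq:y2} and \eqref{eq:e1} give $|y_2-y_*|\le\eta$ everywhere. Also $y_2=0$ on $W$.

Outside $W$ we have $u\le1-3\rho$, by \eqref{eq:e2} and $|u-\cos|\le\frac18$. There $p_t(r)\le1-\rho$ for $r\le2\rho$, so $y_1=0$. On $W$, formula \eqref{eq:y1} gives $|y_1|\le6\delta$. By (P5), (P2) and \eqref{eq:e3}, at time $t=2\pi k-\theta$ we have
\[
|p_t(r)-1-\zeta_k|\le3\eta\qquad\text{for }\rho\le r\le2\rho .
\]
Until time $2\pi k+\theta$ the input stays within $12\delta<\rho$ of these values, so they do not change, by (P1). Thus $\hat y\in\mathcal K$ and
\begin{equation}\label{eq:sample}
\big|\tfrac12\hat y(2\pi k)-f(\zeta_k)\big|\le3c_0\eta=\delta .
\end{equation}

\emph{Step 5: a fixed point.} Put $E_k:=\frac12\hat y(2\pi k)-\zeta_{k+1}$. Let $\hat\zeta_k$ be the projection of $\zeta_k-\omega_kE_k$ onto the interval $\omega_k[\delta/4,3\delta/4]$. By Schauder's theorem, the map $(y,\zeta)\mapsto(\hat y,\hat\zeta)$ has a fixed point in $\mathcal K\times\mathcal Z$.

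By \eqref{eq:sample}, we have $E_k>0$ if $|\zeta_k|=3\delta/4$ and $E_k<0$ if $|\zeta_k|=\delta/4$. In both cases $\hat\zeta_k\ne\zeta_k$. At the fixed point each $\zeta_k$ is therefore interior, which forces $E_k=0$. The sum in \eqref{eq:aux} then vanishes, and
\[
x(t)=\int_{-\infty}^te^{A(t-s)}By(s)\dd s
\]
is a $2\pi m$-periodic solution with reference $\cos t$. It is bounded by a constant $c_1$ independent of $\omega$. By \eqref{eq:e3} we have $|Cx(2\pi k)-\zeta_k|\le2\eta\le\delta/12$. Definition~\ref{def:chaos} holds with $X_{\pm1}=\{x\ |\ |x|\le c_1,\ \pm Cx\ge\delta/6\}$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that the slope bounds which give set stability of an unforced Lur'e system with butterfly hysteresis cannot, for any nonzero stable and strictly proper plant, guarantee entrainment by all periodic references. For continuous, compactly supported, symmetric butterfly weighting functions and impulse responses of one sign, $\Lambda|G(0)|=1$ is the exact threshold between entrainment by all periodic references and chaos for some. The chaotic sets that we construct are small compared with the reference, and we do not claim that they are attracting. The case of equality remains open, as does the exact threshold when $g$ changes sign, which lies between $\Lambda=1/\|g\|_1$ and $\Lambda=1/\sigma$ for these weighting functions. We also do not know whether the order of the plant in Proposition~\ref{prop:sin} can be kept bounded as $\lambda_0\to0$.

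\end{document}
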